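# A stochastic conjugate gradient algorithm with error feedback and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Variance reduction makes each iteration cheap, while the conjugate gradient method is almost insensitive to a few very small eigenvalues of the Hessian. Stochastic conjugate gradient algorithms aim at both advantages. We determine how far the two can be combined on quadratic finite sums. Suppose that there are $n$ components with condition number $\kappa$, and that this number drops to $\bar\kappa$ when $k$ distinct eigenvalues of the Hessian are ignored. With $\ell=\log(1/\epsilon)$, the dimension-free number of component gradients needed for relative accuracy $\epsilon$ is

$$\min\big\{(n+\sqrt{n\kappa})\,\ell,\ \ n\sqrt{\bar\kappa}\,(k+\ell),\ \ (\sqrt{n\bar\kappa}+nk)(k+\ell)\big\},$$

up to powers of $\log(n\kappa\ell)$. The first two terms are attained by known methods. The third can be polynomially smaller than both. It is attained by a new algorithm, SCGEF, which uses SAGA as a preconditioner and feeds its errors back through a filter. The lower bound holds for all randomized algorithms and shows that the unexpected term $nk^2$ cannot be removed.

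**Keywords** Empirical risk minimization · Stochastic conjugate gradient · Variance reduction · Oracle complexity

## 1 Introduction

Training a model on $n$ samples usually leads to the empirical risk minimization problem

$$\min_{\omega\in\mathbb R^d} f(\omega)=\frac1n\sum_{i=1}^n f_i(\omega).\tag{1}$$

We measure cost by the number of *queries*, each of which returns $f_i(\omega)$ and $\nabla f_i(\omega)$ for one pair $(i,\omega)$. If $\omega_*$ is the minimizer, an *$\epsilon$-solution* is a point with $f(\omega)-f(\omega_*)\le\epsilon\,[f(0)-f(\omega_*)]$. Throughout, $\ell=\log(1/\epsilon)$.

Let each $f_i$ be $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$. The variance reduction methods SAG [1], SVRG [2] and SAGA [3] need about $(n+\kappa)\ell$ queries. Acceleration lowers this to $O((n+\sqrt{n\kappa})\ell)$ [4, 5]. In terms of $n$ and $\kappa$ alone, no essential improvement is possible [4, 6, 7].

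The conjugate gradient method (CG) [8] has also been combined with variance reduction. Jin et al. [9] built CGVR on SVRG, and Kou and Yang [10] built SCGA on SAGA. Both report good results with mini-batches of size $\sqrt n$. Their linear rates, however, assume that the norm of the stochastic gradient decreases by a fixed factor at every step, and they show no gain from conjugacy. See [11] for a recent randomized CG method for least squares.

By the lower bounds above, a provable gain must come from the shape of the spectrum. This is also where deterministic CG gains over momentum methods. We therefore consider quadratic components, which include ridge regression:

$$f_i(\omega)=\tfrac12\omega^TA_i\omega-b_i^T\omega,\qquad A=\frac1n\sum_{i=1}^nA_i.\tag{2}$$

Suppose that $A$ has at most $k$ distinct eigenvalues below $\bar\mu=L/\bar\kappa$. We call them *outliers*. Then CG needs only about $\sqrt{\bar\kappa}(k+\ell)$ iterations, and $\kappa$ enters through its logarithm [12]. Can each of these iterations be obtained for $\sqrt n$ queries instead of $n$?

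We prove that the complexity of this problem is, up to logarithmic factors,

$$T_*=\min\big\{(n+\sqrt{n\kappa})\,\ell,\ \ n\sqrt{\bar\kappa}\,(k+\ell),\ \ (\sqrt{n\bar\kappa}+nk)(k+\ell)\big\}.\tag{3}$$

**Table 1** Numbers of queries, without logarithmic factors. The example has $k=n^{1/4}$, $\bar\kappa=n^{3/2}$, $\kappa=n^4$ and $\ell=\Theta(\log n)$.

| Method | Queries | Example |
|---|---|---|
| Accelerated variance reduction [4, 5] | $(n+\sqrt{n\kappa})\ell$ | $n^{5/2}$ |
| CG with full gradients [12] | $n\sqrt{\bar\kappa}(k+\ell)$ | $n^2$ |
| SCGEF (Theorem 1) | $(\sqrt{n\bar\kappa}+nk)(k+\ell)$ | $n^{3/2}$ |
| Lower bound (Theorem 2) | minimum of the three | $n^{3/2}$ |

Thus, for large $\kappa$, the amortized price of one CG iteration is $\min\{n,\sqrt n+nk/\sqrt{\bar\kappa}\}$ queries. The price $\sqrt n$ is attainable precisely when $\bar\kappa\gtrsim nk^2$. When $k\gtrsim\sqrt{\bar\kappa}$, no stochastic method improves on CG with full gradients by more than logarithmic factors.

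Several ingredients come from earlier work. Stochastic solvers for shifted problems are used as inner loops in [13, 14], and inexactly preconditioned CG is studied in [15]. Large eigenvalues, rather than small ones, are removed before variance reduction in [16]. The closest work on our difficulty concerns finite precision. Greenbaum [17] showed that perturbed CG behaves as if each eigenvalue were a small interval. Musco, Musco and Sidford [18] showed that the benefit of having few distinct eigenvalues can then be lost.

These results suggest computing each of about $k$ inner solves to about $k$ digits, at a total cost of order $k^2(n+\sqrt{n\bar\kappa})$. We do better by noise shaping, an idea from sigma-delta quantization [19]. For the lower bound we prove a determinant inequality that limits the total precision any algorithm can accumulate at the outliers.

Section 2 recalls CG and SAGA. Section 3 presents SCGEF and its analysis, Sect. 4 proves the lower bound, and Sect. 5 concludes. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

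## 2 Brief review of the CG and SAGA algorithms

Write $\|x\|_A^2=x^TAx$, so that $f(\omega)-f(\omega_*)=\frac12\|\omega-\omega_*\|_A^2$. After $n$ initial queries at the origin, a product $A_ix=\nabla f_i(x)-\nabla f_i(0)$ costs one query.

After $t$ steps from an error $e$, CG has error $\min\|p(A)e\|_A$, where $p$ ranges over polynomials of degree at most $t$ with $p(0)=1$. Take for $p$ a Chebyshev polynomial of $[\bar\mu,L]$ multiplied by $1-\lambda/a$ for each outlier $a$. This gives the bound of $O(\sqrt{\bar\kappa}\,(k\log2\kappa+\ell))$ iterations [12], each costing $n$ queries.

SAGA stores one gradient per component and refreshes one of them per step. We use it only to solve shifted linear systems.

**Lemma 1** *Let $0\preceq A_i\preceq LI$ and $\tau\ge L/n$. Apply SAGA, started at $0$ with step size $1/(2(n\tau+L+\tau))$, to the components $\frac12q^T(A_i+\tau I)q-v^Tq$. Its $j$-th iterate satisfies*

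$$\mathbb E\|q^{(j)}-(A+\tau I)^{-1}v\|^2\le2e^{-j/(6n)}\|v\|^2/\tau^2 .$$

This is Corollary 1 of [3] with strong convexity constant $\tau$ and smoothness constant $L+\tau\le(n+1)\tau$.

## 3 A stochastic conjugate gradient algorithm with error feedback

### 3.1 The framework of the new algorithm

Define

$$\tau=\max\{L/n,\,4\bar\mu\},\qquad\theta=\sqrt{\bar\mu/\tau}\le\tfrac12,\qquad\rho=\frac{1-\theta}{1+\theta},$$

$$m=\lceil2k\log_2(4\kappa)\rceil,\qquad N=\lceil25m/\theta\rceil.$$

The feedback weights $h_j$ are the Taylor coefficients of

$$H(\zeta)=\Big(\frac{1-\zeta/\rho}{1-\rho\zeta}\Big)^m=\sum_{j\ge0}h_j\zeta^j.\tag{4}$$

We have $h_0=1$, and $H$ has a zero of order $m$ at $\rho$. Since $|H|=\rho^{-m}$ on the unit circle, $|h_j|\le\rho^{-m}$ for all $j$.

**Algorithm 1** SCGEF (one cycle)

*Initialization:* Given $\omega_0$, compute $r=-\nabla f(\omega_0)$ and stop if $r=0$. Set $q_{-1}=q_{-2}=0$.

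*Iteration:* For $t=0,1,\dots,N$:

1. Set $v_0=r$, and for $t\ge1$ set
$$v_t=-2(A-\tau I)q_{t-1}-(A+\tau I)q_{t-2}+\sum_{j=1}^th_j\xi_{t-j}.$$
2. Run SAGA on $(A+\tau I)q=v_t$, computing the residual after every $n$ steps. Stop at the first tested point $q_t$ for which $\xi_t=(A+\tau I)q_t-v_t$ satisfies $\|\xi_t\|\le\rho^m\|r\|$.
3. Determine the conjugate direction
$$p_t=q_t-\sum_{j<t,\ p_j\ne0}\frac{q_t^TAp_j}{p_j^TAp_j}\,p_j.$$
4. Update $\omega_{t+1}=\omega_t+\dfrac{r^Tp_t}{p_t^TAp_t}\,p_t$, or set $\omega_{t+1}=\omega_t$ if $p_t=0$.

*Output:* $\omega_+=\omega_{N+1}$.

The last test in step 2 provides $Aq_t$, so the other steps need no queries. By conjugacy, $\omega_+$ minimizes $f$ over $\omega_0+\operatorname{span}\{q_0,\dots,q_N\}$. The locations of the outliers are not used.

With exact solves, the iterates are those of CG preconditioned by $A+\tau I$. The actual solves may be very rough, since $\rho^m$ is of constant order when $m\theta\le1$. The feedback cancels their errors in the combinations of the $q_t$ that are needed to remove the outliers.

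### 3.2 The convergence analysis of SCGEF

**Assumption 1** The components have the form (2), with $A_i$ symmetric and $\mu I\preceq A_i\preceq LI$.

**Assumption 2** The matrix $A$ has at most $k$ distinct eigenvalues smaller than $\bar\mu$. Here $\mu\le\bar\mu\le L$ and $1\le k\le\kappa$.

The dimension and the multiplicities are arbitrary. We first bound the cost of a cycle.

**Lemma 2** *Under Assumptions 1 and 2, the expected number of queries in one cycle is $O(m(\sqrt{n\bar\kappa}+nk)\log2\kappa)$.*

*Proof* For the analysis, continue the recurrence beyond $N$ with exact solves, so that $\xi_t=0$ for $t>N$. For every $t\ge0$,

$$(A+\tau I)(q_t+q_{t-2})+2(A-\tau I)q_{t-1}=s_t,\qquad s_t=\mathbf 1_{t=0}\,r+\sum_{j=0}^th_j\xi_{t-j},\tag{5}$$

and $\|s_t\|\le(t+2)\|r\|$.

Put $W=(\tau I-A)(\tau I+A)^{-1}$, and let $\mathsf U_j$ be the Chebyshev polynomials of the second kind. Solving (5) gives $(A+\tau I)q_t=\sum_{j\le t}\mathsf U_{t-j}(W)s_j$. Since $\|W\|\le1$, we have $\|\mathsf U_j(W)\|\le j+1$. Hence

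$$\|q_t\|\le(t+2)^3\|r\|/\tau,\qquad\|v_t\|\le2(t+2)^3\|r\|.\tag{6}$$

Now use Lemma 1, Markov's inequality and $(L+\tau)/\tau\le2\kappa$. Given the past, the test after $j$ SAGA steps fails with probability at most $C\kappa^2(N+2)^6\rho^{-2m}e^{-j/(6n)}$. Because $\log(1/\rho)\le3\theta$, one solve takes $O(n(\log(\kappa N)+m\theta))$ queries in expectation.

Multiply by $N+1=O(m/\theta)$. The claim follows from $n/\theta\le\sqrt{n\bar\kappa}+2n$, $\log(\kappa N)=O(\log2\kappa)$ and $m=O(k\log2\kappa)$. □

The next lemma is valid for every spectrum in $[\mu,L]$. Let $R=\bar\mu(A+\bar\mu I)^{-1}$, and let $\|\varphi\|_1$ be the sum of the absolute values of the coefficients of a polynomial $\varphi$.

**Lemma 3** *Let Assumption 1 hold and $e=\omega_*-\omega_0$. For every polynomial $\varphi$ of degree at most $m$ with $\varphi(1)=1$,*

$$\|\omega_*-\omega_+\|_A\le\|\varphi(R)e\|_A+4^{-m}\|\varphi\|_1\|e\|_A .$$

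*Proof* By (6), $Q(\zeta)=\sum_tq_t\zeta^t$ converges for $|\zeta|<1$. Equation (5) becomes

$$\big[(1+\zeta)^2A+(1-\zeta)^2\tau I\big]Q(\zeta)=r+H(\zeta)\sum_{t\le N}\xi_t\zeta^t .$$

Substitute

$$\zeta(u)=\frac{1-\theta\sqrt{1-u}}{1+\theta\sqrt{1-u}},\qquad|u|\le\tfrac12 .$$

Then $\tau(1-\zeta)^2/(1+\zeta)^2=\bar\mu(1-u)$. Also $\zeta(0)=\rho$, so $H(\zeta(u))=O(u^m)$ as $u\to0$. Therefore

$$(1+\zeta)^2Q(\zeta)=\big(A+\bar\mu(1-u)I\big)^{-1}r+O(u^m)=\sum_{j<m}u^jy_j+O(u^m),\tag{7}$$

where $y_j=R^{j+1}r/\bar\mu$. The errors $\xi_t$ do not appear in these $m$ coefficients.

For $|u|\le\frac12$ we have $\operatorname{Re}\sqrt{1-u}\ge1/\sqrt2$ and $|1+\theta\sqrt{1-u}|^2\le2.6$. It follows that

$$1-|\zeta|^2=\frac{4\theta\operatorname{Re}\sqrt{1-u}}{|1+\theta\sqrt{1-u}|^2}\ge\theta,\qquad\text{so}\qquad|\zeta|\le e^{-\theta/2}.$$

By (7) and Cauchy's estimate, $y_j=\sum_t\gamma_{jt}q_t$ for $j<m$, with real coefficients $|\gamma_{jt}|\le4\cdot2^me^{-\theta t/2}$. Let $\hat y_j$ be this sum truncated at $t=N$. Using (6), $\|r\|\le\sqrt L\|e\|_A$ and $4L/\tau\le\bar\kappa$, we get

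$$\frac{\|y_j-\hat y_j\|_A}{\|e\|_A}\le\bar\kappa\,2^m\sum_{t>N}(t+2)^3e^{-\theta t/2}\le\bar\kappa\,2^m\,2^{12}\theta^{-4}e^{-\theta N/4}\le8^{-m}.$$

The second inequality uses $\sum_{t\ge0}(t+2)^3x^t\le8(1-x)^{-4}$ with $x=e^{-\theta/4}$. The third uses $\max\{\bar\kappa,\theta^{-2}\}\le2^{m/2}$, $m\ge4$ and $\theta N\ge25m$.

Write $1-\varphi(s)=(1-s)\sum_{j<m}c_js^j$, so that $|c_j|\le\|\varphi\|_1$. Since $r=Ae$ and $RA=\bar\mu(I-R)$, we have $e-\sum_jc_jy_j=\varphi(R)e$. The point $\omega_+$ is at least as good as $\omega_0+\sum_jc_j\hat y_j$, and $m8^{-m}\le4^{-m}$. □

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Almost surely, each cycle of Algorithm 1 terminates and satisfies*

$$f(\omega_+)-f(\omega_*)\le2^{-m/2}\,[f(\omega_0)-f(\omega_*)].$$

*Repeated cycles find an $\epsilon$-solution with an expected number of queries of order*

$$(\sqrt{n\bar\kappa}+nk)\,(k\log2\kappa+\ell)\,\log2\kappa .$$

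*Proof* Let $a_1,\dots,a_{k'}$ be the outliers, where $k'\le k$. Put $\eta_j=\bar\mu/(a_j+\bar\mu)$, so that $1-\eta_j\ge1/(2\kappa)$. Choose

$$\varphi(s)=s^{m-k'}\prod_{j\le k'}\frac{s-\eta_j}{1-\eta_j}.$$

Then $\|\varphi\|_1\le(4\kappa)^k\le2^{m/2}$. Every eigenvalue of $R$ is either some $\eta_j$ or lies in $(0,\frac12]$, where $|\varphi|\le2^{-m}(4\kappa)^k\le2^{-m/2}$.

Lemma 3 gives $\|\omega_*-\omega_+\|_A^2\le4\cdot2^{-m}\|e\|_A^2\le2^{-m/2}\|e\|_A^2$. Hence $\lceil3\ell/m\rceil$ cycles suffice, and Lemma 2 bounds their cost. □

## 4 The lower bound

An algorithm may now choose its queries and its output as arbitrary measurable functions of earlier answers and a random seed. We call it *successful* if it returns an $\epsilon$-solution with probability at least $1/2$ on every problem satisfying Assumptions 1 and 2, in every dimension.

We reduce such an algorithm to a sequence of linear operations and attach a residual polynomial $p$ to it. The main step shows that an algorithm making few passes over the data cannot make $p$ vary sharply near many outliers. The polynomial is then small on an interval around most outliers, which forces its degree to be large.

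The symbols introduced in Sect. 3 are reused with new meanings.

### 4.1 Reduction to linear spans

Random rotations are a standard tool for randomized lower bounds on quadratics [20]. The next lemma is in the spirit of the block Krylov reduction of [21].

**Lemma 4** *Suppose that a successful algorithm uses at most $T$ queries. Take any problem satisfying Assumptions 1 and 2 with $b_1=\dots=b_n=\mathbf b\neq0$. Then there are indices $i_1,\dots,i_T$ and vectors $x_1,\dots,x_{T+1}$ such that*

$$x_t\in\operatorname{span}\{\mathbf b,\ A_{i_j}x_j:j<t\},\qquad\|\mathbf b-Ax_{T+1}\|^2\le2\kappa\epsilon\|\mathbf b\|^2.\tag{8}$$

*Proof* Let $d'=8d(T+1)$. On the Euclidean space of $d\times d'$ matrices, define $\hat A_iX=A_iX$ and $\hat b=\mathbf be_1^T$. Let $O$ be a uniformly random orthogonal map of this space. The problem $(O\hat A_iO^T,O\hat b)$ satisfies both assumptions.

Run the algorithm on this problem. Denote its queries by $(i_t,OX_t)$ and its output by $OX_{T+1}$. Put $\mathcal W_t=\operatorname{span}\{\hat b,X_j,\hat A_{i_j}X_j:j\le t\}$.

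We reveal $O$ gradually. The seed and the restriction of $O$ to $\mathcal W_{t-1}$ determine the first $t-1$ answers, and hence the point $OX_t$. Given this information, $O$ is uniformly distributed on the orthogonal complement. So the component of $X_t$ in $\mathcal W_{t-1}^\perp$, if nonzero, has a uniformly random direction. We may generate this direction by projecting a fresh standard Gaussian matrix $Z_t$. Thus $X_t\in\mathcal W_{t-1}+\mathbb RZ_t$, with $Z_1,\dots,Z_{T+1}$ independent.

The common kernel of the $Z_t$ is a uniformly random subspace of $\mathbb R^{d'}$ of codimension $d'/8$. By Markov's inequality, the projection of $e_1$ onto it has squared norm at least $1/2$ with probability at least $3/4$. In that event the kernel contains a vector $u$ with $u_1=1$ and $\|u\|^2\le2$.

Choose an outcome in which this holds and the algorithm succeeds, and put $x_t=X_tu$. The map $X\mapsto Xu$ sends $\hat b$ to $\mathbf b$, annihilates each $Z_t$, and turns $\hat A_i$ into $A_i$. The span property follows by induction. Success gives $\|\hat b-AX_{T+1}\|_F^2\le\kappa\epsilon\|\mathbf b\|^2$, and multiplying by $u$ gives the inequality in (8). □

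### 4.2 The hard problems

Scale so that $L=1$, and put $\Lambda=\log(n\kappa\ell)$. We write $P$ for a quantity $e^{C\Lambda}$ that may increase from line to line.

We assume $\bar\kappa\ge64$ and $T\le T_*$. Replacing $\bar\mu$ by $4\bar\mu$ shrinks the problem class and changes $T_*$ by at most a factor $2$. So we may assume $4\mu\le\bar\mu\le1/16$. Set $N=2T+2$, and define $\tau$ as follows:

- in *Case A*, where $1/(4n)\ge4\bar\mu$, let $\tau=1/(4n)$;
- otherwise, in *Case B*, let $\tau=\min\{1/(4n),\bar\mu\}$.

In both cases $1/(16n)\le\tau\le1/(4n)$. In Case B we have $\bar\kappa<16n$.

**The spectrum.** Let $\alpha_0=\min\{\mu,\tau\}$ and $K=\lceil\Lambda^4\rceil$. Put $\nu=\lfloor(k-1)/(2K)\rfloor$ if $\tau\ge8\mu$, and $\nu=0$ otherwise.

If $\nu\ge1$, divide $[4\mu,\tau]$ into $K$ *cells* with equal ratios of endpoints. Divide each cell into $2\nu$ equal parts, and call their midpoints *grid points*. If $\nu=0$, there are no grid points.

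We form an alphabet $\mathcal X$ whose letters $s$ carry values $\lambda_s$. There are three kinds of letters:

- the *outliers*, namely $a_*=2\mu+\alpha_0$ and the grid points below $\bar\mu$;
- in Case A only, *middle* letters at the $N+1$ zeros of the Chebyshev polynomial of degree $N+1$ on $I_1=[\bar\mu,\tau]$;
- *high* letters at the corresponding $N+1$ zeros on $I_2=[2\bar\mu,\frac12]$.

Middle and high letters are distinct even if their values coincide. There are at most $k$ outliers, and each is at distance at least $1/P$ from the value of every other letter.

Split $\lambda_s=\alpha_s+\beta_s$ by taking $\alpha_s=\alpha_0$ for high letters and $\beta_s=2\mu$ for all other letters. Then $\alpha_0\le\alpha_s\le\tau$ and $2\mu\le\beta_s\le\frac12-\alpha_0$.

By discrete orthogonality of the Chebyshev polynomials and the Cauchy–Schwarz inequality, a vector-valued polynomial $g$ of degree at most $N$ satisfies

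$$\max_{I_j}\|g\|^2\le2\sum_{s\text{ a letter of }I_j}\|g(\lambda_s)\|^2.\tag{9}$$

**The operators.** We use a truncated full Fock space, a construction familiar from free probability [22]. Let $\mathcal H$ have an orthonormal basis $e_w$ indexed by the words $w$ over $\mathcal X$ of lengths $1,\dots,N+1$.

The diagonal operators $D_0$, $B_0$ and $G$ multiply $e_w$ by $\alpha_s$, $\beta_s$ and $\lambda_s$ respectively, where $s$ is the first letter of $w$. Let $Se_w=\sum_se_{sw}$, with $Se_w=0$ for words of maximal length. Then $\|S\|=|\mathcal X|^{1/2}$. With $\delta=\alpha_0/(2\|S\|)\ge1/P$, define

$$D=D_0+\delta(S+S^T),\qquad B=B_0-\delta(S+S^T),\qquad b=\sum_se_s .$$

These operators satisfy $B+D=G$, $0\preceq D\preceq I/(2n)$ and $\mu I\preceq B\preceq I/2$.

On $\mathcal H^n$, let $A_i$ act as $B+nD$ on the $i$-th block and as $B$ on the other blocks. Let $\mathbf b=(b,\dots,b)$. Then $\mu I\preceq A_i\preceq I$, and $A$ acts as $G$ on every block. Assumptions 1 and 2 hold.

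**One block.** Apply Lemma 4 and look at a block whose index occurs at most $T/n$ times. Split each product with $B+nD$ into two products, and add two products to form the final residual. This gives subspaces

$$U_0=\mathbb Rb,\qquad U_t=U_{t-1}+\mathbb R\,Y_tv_t,\qquad v_t\in U_{t-1},\quad Y_t\in\{B,D\}.$$

There are at most $N$ steps, and at most $E=\lfloor T/n\rfloor+1$ of them use $D$. Let $U$ be the last subspace, and let $V$ be the span of the $v_t$ to which $D$ is applied. Then $\dim V\le E$.

If $\hat x$ is the chosen block of $x_{T+1}$, then $U$ contains $r=b-G\hat x$. By (8),

$$\|r\|\le Pe^{-\ell/2}.\tag{10}$$

### 4.3 The residual polynomial near the outliers

Let $\mathcal P$ be the space of polynomials of degree at most $N$ in two noncommuting variables $\mathsf D,\mathsf B$. For real $\alpha,\beta$, each $x\in\mathcal P$ has a unique decomposition

$$x=\psi(x)+(\mathsf D-\alpha)Mx+(\mathsf B-\beta)M'x.\tag{11}$$

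Here $\psi(x)$ is the value of $x$ at $(\alpha,\beta)$. The linear maps $M$ and $M'$ lower the degree and obey

$$M(\mathsf Dv)=v+\alpha Mv,\quad M(\mathsf Bv)=\beta Mv,\quad M'(\mathsf Dv)=\alpha M'v,\quad M'(\mathsf Bv)=v+\beta M'v.\tag{12}$$

Put $\tilde D=D_0+\delta S$ and $\tilde B=B_0-\delta S$. We evaluate $x\in\mathcal P$ as the vector $x(\tilde D,\tilde B)b\in\mathcal H$.

The *fiber* of a vector $y\in\mathcal H$ at a letter $s$ is the pair $(y_s,\sum_wy_{sw}e_w)\in\mathbb R\oplus\mathcal H$. The squared norms of the fibers add up to $\|y\|^2$. Define

$$\Phi_{\alpha,\beta}(x)=\big(\psi(x),\ \delta(M-M')x\big)\in\mathbb R\oplus\mathcal H,$$

where the second entry is evaluated. This is a polynomial in $(\alpha,\beta)$ of degree at most $\deg x$.

**Lemma 5** *For $x\in\mathcal P$, the fiber of its evaluation at $s$ is $\Phi_{\alpha_s,\beta_s}(x)$. For $|\beta|\le1$, the evaluations satisfy*

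$$\|(G-\alpha-\beta)Mx-x\|\le P\,\|\Phi_{\alpha,\beta}(x)\|.\tag{13}$$

*Moreover, evaluation is injective on $\mathcal P$.*

*Proof* Let $y$ be supported on words of length at most $N$. The fibers at $s$ of $b$, $(\tilde D-\alpha_s)y$ and $(\tilde B-\beta_s)y$ are $(1,0)$, $(0,\delta y)$ and $(0,-\delta y)$. Thus (11) gives the first claim.

Since $\tilde D+\tilde B=G$, equation (11) also gives

$$(G-\alpha-\beta)Mx-x=-\psi(x)b+(\tilde B-\beta)(M-M')x,$$

which implies (13).

Suppose that $x\ne0$ has least degree among the polynomials that evaluate to zero. The polynomial $\lambda\mapsto\Phi_{\alpha_0,\lambda-\alpha_0}(x)$ vanishes at the $N+1$ high values, so it vanishes identically. Choose $\lambda\in I_2$ outside the spectrum of $G$. Then $\psi(x)=0$, and by (13) both $Mx$ and $M'x$ evaluate to zero. By minimality they are zero polynomials. Now (11) gives $x=0$, a contradiction. □

From now on we identify $\mathcal P$ with its image in $\mathcal H$.

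**Lemma 6** *We have $U\subset\mathcal P$. For all $\alpha,\beta$, with $U_{-1}=\{0\}$,*

$$MU_t\subset V\cap U_{t-1},\qquad M'U_t\subset U_{t-1}.$$

*For $x\in U$, the value $\psi(x)$ has degree at most $E$ in $\alpha$.*

*Proof* We use induction on $t$, including the statement that elements of $U_t$ have degree at most $t$.

The vector $S^Tv_t$ is the sum of the second entries of the fibers of $v_t$. By Lemma 5 and the induction hypothesis, it lies in $U_{t-1}$. Hence $U_t$ is unchanged if $B$ and $D$ are replaced by $\tilde B$ and $\tilde D$ in step $t$. The inclusions now follow from (12). Only a step with $D$ can raise the degree in $\alpha$, and it does so by at most one. □

Let $\psi_\lambda$ denote $\psi$ at $(\alpha,\beta)=(\lambda-2\mu,2\mu)$. The *residual polynomial* is

$$p(\lambda)=\psi_\lambda(r)=1-\lambda\,\psi_\lambda(\hat x).$$

It has degree at most $E$ and satisfies $p(0)=1$. For outliers and middle letters, $p(\lambda_s)$ is the coordinate $r_s$.

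For a set $J$ of outliers, let $\Pi_J$ be the orthogonal projection onto the corresponding eigenspaces of $G$. Let $\Pi$ be the projection for all outliers. For an outlier $a$, let $\sigma_{a,j}\le1$ be the singular values of $I-\Pi_a$ restricted to $V$, and put

$$\chi_a=\sum_{j=1}^{\dim V}\log(1/\sigma_{a,j}).$$

This number measures the precision with which $V$ contains eigenvectors for $a$. The next lemma is the main step of the proof.

**Lemma 7** *If $J$ is a set of at most $\sqrt{\bar\kappa}$ outliers, then $\sum_{a\in J}\chi_a\le CE\Lambda$.*

*Proof* For $\lambda\in I_2$, let $M_\lambda$ denote $M$ at $(\alpha_0,\lambda-\alpha_0)$. We first show that, for $x\in V$,

$$\|M_\lambda x-(G-\lambda)^{-1}\Pi x\|\le P\|(I-\Pi)x\|,\tag{14}$$

where the inverse is taken on the range of $\Pi$.

By (9), $\|\Phi_{\alpha_0,\lambda-\alpha_0}(x)\|\le\sqrt2\|(I-\Pi)x\|$. So by (13), the vector $y=M_\lambda x$ satisfies

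$$(G-\lambda)y=\Pi x+e,\qquad\|e\|\le P\|(I-\Pi)x\|.$$

On the range of $\Pi$, the inverse of $G-\lambda$ has norm at most $1/\bar\mu$. It remains to prove $\|(I-\Pi)y\|\le P\|e\|$.

On the letters of $I_j$, the fibers of $y$ are the values of a polynomial $y(t)$ of degree at most $N-1$. Let $\lambda'$ be the point of $I_j$ nearest to $\lambda$, and put $g(t)=(t-\lambda')y(t)$. Since $|t-\lambda'|\le|t-\lambda|$ on $I_j$, (9) gives $\max_{I_j}\|g\|\le\sqrt2\|e\|$. Since $g(\lambda')=0$, Markov's inequality for polynomials gives

$$\max_{I_j}\|y\|\le\max_{I_j}\|g'\|\le\frac{2N^2}{|I_j|}\sqrt2\,\|e\|.$$

This proves (14).

Next we construct a function that vanishes on $J$. Put

$$w(z)=\frac{1-\vartheta(z)}{1+\vartheta(z)},\qquad\vartheta(z)=\sqrt{\frac{z-2\bar\mu}{z-1/2}},\qquad F(z)=\prod_{a\in J}\frac{1-w(z)/w(a)}{1-w(a)w(z)}.$$

The map $w$ sends the complement of $I_2$ in the Riemann sphere conformally onto the unit disk, with $w(\infty)=0$. For an outlier $a$ we have $\vartheta(a)\le2/\sqrt{\bar\kappa}\le\frac12$, and so $w(a)\ge e^{-6/\sqrt{\bar\kappa}}$.

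Consequently $|F|\le\prod_{a\in J}w(a)^{-1}\le e^6$. Also $F(\infty)=1$ and $F=0$ on $J$. By Cauchy's formula,

$$F(z)=1+\int_{I_2}\frac{\varrho(\lambda)}{z-\lambda}\,d\lambda,\qquad\varrho(\lambda)=-\frac1\pi\operatorname{Im}F(\lambda+i0),\qquad|\varrho|\le e^6.$$

Consider the operator

$$\mathcal F=I+\int_{I_2}\varrho(\lambda)M_\lambda\,d\lambda\quad\text{on }V.$$

By Lemma 6, every $M_\lambda$ is strictly triangular with respect to the same chain of subspaces $V\cap U_t$. Therefore $\det\mathcal F=1$. On the other hand, (14) gives $\|\mathcal Fx-F(G)\Pi x\|\le P\|(I-\Pi)x\|$. Since $F$ vanishes on $J$,

$$\|\mathcal Fx\|\le P\|(I-\Pi_J)x\|\qquad\text{for all }x\in V.$$

Let the columns of $Q$ be an orthonormal basis of $V$. Let $Q_J$ consist of the rows of $Q$ whose words begin with a letter of $J$. Taking determinants,

$$1\le P^{2E}\det(I-Q_J^TQ_J)=P^{2E}\det(I-Q_JQ_J^T)\le P^{2E}\prod_{a\in J}\det(I-Q_aQ_a^T)=P^{2E}\prod_{a\in J}e^{-2\chi_a}.$$

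The second inequality is Fischer's inequality for the positive semidefinite block matrix $I-Q_JQ_J^T$. Taking logarithms completes the proof. □

**Lemma 8** *For every outlier $a$ and every real $\lambda$,*

$$|p(\lambda)|\le\|r\|\prod_{j=1}^{\dim V}\Big(1+\frac{P|\lambda-a|}{\sigma_{a,j}}\Big).$$

*Proof* Take $M$ at $(a-2\mu,2\mu)$, as an operator on $U$. By Lemma 5, $\|\Phi_{a-2\mu,2\mu}(x)\|\le\|x\|$. Thus $|\psi_a(x)|\le\|x\|$, and (13) gives $\|(G-a)Mx\|\le P\|x\|$.

The other eigenvalues of $G$ are at distance at least $1/P$ from $a$, so $\|(I-\Pi_a)Mx\|\le P\|x\|$. The range of $M$ lies in $V$, where $I-\Pi_a$ is injective by Lemma 7. Hence $M$ has at most $\dim V$ nonzero singular values, and after ordering they are bounded by the numbers $P/\sigma_{a,j}$.

Evaluating (11) at the scalars $(\lambda-2\mu,2\mu)$ gives $\psi_\lambda=\psi_a+(\lambda-a)\psi_\lambda M$. Therefore

$$p(\lambda)=\psi_a(X^{-1}r),\qquad X=I-(\lambda-a)M.$$

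Since $M$ is nilpotent, $\det X=1$. So $\|X^{-1}\|$ is the product of all singular values of $X$ except the smallest. The $j$-th singular value of $X$ is at most $1+|\lambda-a|\sigma_j(M)$, and the result follows. □

### 4.4 The complexity bound

We need a degree bound for polynomials that are small on many short intervals. The method of averaging $\log|p|$ against a power weight is due to [18]. We prove a version that has the exponent $1/2$ and allows some intervals to be missing.

**Lemma 9** *Fix $C_1$, let $\Lambda$ be sufficiently large in terms of $C_1$, and let $\nu\ge1$. Suppose that each cell contains $\nu$ intervals, of length at least $e^{-\nu-C_1\Lambda}$ and at mutual distance at least $e^{-C_1\Lambda}$, on which $|p|\le e^{-\ell/8}$. Then*

$$E\ge c\,\ell\sqrt{\tau/\mu}\,/\Lambda .$$

*Proof* Constants in this proof may depend on $C_1$. Put $\gamma=\frac12-1/\Lambda$ and $g(t)=\log|1-e^t|$. We use the classical integral

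$$\int_{\mathbb R}g(t)e^{-\gamma t}dt=\frac\pi\gamma\cot(\pi\gamma)\ge\frac1\Lambda.\tag{15}$$

Give each cell the mass $\int_{\text{cell}}(4\mu/\lambda)^\gamma\,d\lambda/\lambda$. Divide this mass equally among its $\nu$ intervals, and spread it uniformly on each. The resulting measure $\mathfrak m$ has total mass at least $c$, because $\tau\ge8\mu$. We claim that for every complex $\zeta\neq0$,

$$\int\log|1-\lambda/\zeta|\,d\mathfrak m(\lambda)\ge-C\Lambda\sqrt{\mu/\tau}.\tag{16}$$

Summing (16) over the roots of $p$ gives $-c\ell\ge-CE\Lambda\sqrt{\mu/\tau}$, which proves the lemma.

Replacing $\zeta$ by $|\zeta|$ can only decrease the integrand in (16). If $0<\zeta\le2\mu$, the integrand is nonnegative. So let $\zeta>2\mu$, and use the coordinate $t=\log(\lambda/\zeta)$.

The cells become intervals $\Delta$ of length $h\le\Lambda^{-3}$. They cover $[t_0,t_1]$, where $t_0\le\log2$ and $t_1\le\Lambda$. The left side of (16) equals $e^{\gamma t_0}\sum_\Delta w_\Delta g_\Delta$. Here $w_\Delta=\int_\Delta e^{-\gamma t}dt$, and $g_\Delta$ is the $\mathfrak m$-average of $g$ on $\Delta$.

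For a cell that does not meet $(-h,h)$,

$$\Big|w_\Delta g_\Delta-\int_\Delta g\,e^{-\gamma t}dt\Big|\le2h\int_\Delta|g'|\,e^{-\gamma t}dt.$$

Since $g'(t)=e^t/(e^t-1)$, these errors add up to at most $Ch\log(1/h)$.

At most three cells meet $(-h,h)$. On each of them $g\le0$ and $w_\Delta\le2h$. All but one of the $\nu$ intervals in such a cell are at distance at least $e^{-C_1\Lambda}/2$ from $\zeta$. On the remaining interval, the average of $g$ is at least $-\nu-C\Lambda$. Thus $g_\Delta\ge-C\Lambda$.

Now $g\le0$ to the left of $t_0$, and $g(t)\le\max\{t,0\}$ everywhere. With (15), we obtain

$$\sum_\Delta w_\Delta g_\Delta\ge\int_{t_0}^{t_1}g\,e^{-\gamma t}dt-\frac C{\Lambda^2}\ge\frac1\Lambda-\frac C{\Lambda^2}-C\Lambda e^{-\gamma t_1}\ge-C\Lambda e^{-\gamma t_1}.$$

Finally, $e^{\gamma(t_0-t_1)}=(4\mu/\tau)^\gamma\le C\sqrt{\mu/\tau}$. This proves (16). □

**Theorem 2** *There are absolute constants $C_0$ and $c>0$ with the following property. Let $C_0\le\bar\kappa\le\kappa$, $1\le k\le\kappa$ and $\ell\ge C_0\log(n\kappa)$. Every successful randomized algorithm that uses at most $T$ queries satisfies*

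$$T\ge\frac{c\,T_*}{\log^9(n\kappa\ell)},$$

*where $T_*$ is given by (3).*

*Proof* We may assume $T\le T_*$ and use the construction above. If $C_0$ is large, both $\Lambda$ and $\ell/\Lambda$ are large, and (10) gives $\|r\|\le e^{-\ell/3}$.

*Step 1: a bound that does not involve $k$.* Apply Lemma 8 with $a=a_*$ and $\lambda=0$, and Lemma 7 with $J=\{a_*\}$. This yields

$$1=p(0)\le e^{-\ell/3}(2P)^Ee^{\chi_{a_*}}\le e^{-\ell/3+CE\Lambda}.$$

In Case A, (9) gives $|p|\le\sqrt2\|r\|$ on $[\bar\mu,\tau]$. Chebyshev's bound on the growth of a polynomial outside an interval, followed by Markov's inequality, gives

$$\max_{[0,\tau]}|p|\le\sqrt2\,\|r\|e^{3E\sqrt{\bar\mu/\tau}},\qquad\max_{[0,\tau]}|p'|\le P\|r\|e^{3E\sqrt{\bar\mu/\tau}}.\tag{17}$$

Since $p(0)=1$, the first of these bounds implies $E\ge c\ell\sqrt{\tau/\bar\mu}$. In Case B we have $\bar\kappa<16n$. So in both cases

$$E\ge c\,\ell\,(1+\sqrt{\bar\kappa/n})/\Lambda.\tag{18}$$

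In particular $E\ge2$, and hence $T\ge nE/2$. It remains to prove $E\ge cT_*/(n\Lambda^9)$.

If $\nu=0$, then either $\kappa<128n$ or $k\le2K$. Either way $T_*/n\le C\Lambda^8\ell(1+\sqrt{\bar\kappa/n})$, and (18) is enough. Assume from now on that $\nu\ge1$, so that $\nu\ge ck/\Lambda^4$.

*Step 2: many flat points.* Fix $P$ so large that Lemma 8 and (17) hold and that the parts of every cell have length at least $4/P$. Call a grid point $a$ *flat* if

$$|p|\le e^{-\ell/8}\quad\text{on }[a,a+\eta],\qquad\eta=\frac{e^{-\nu}}{PE}.$$

If every cell contains $\nu$ flat points, Lemma 9 and (18) give $E\ge c\ell(1+\sqrt{\kappa/n})/\Lambda$. This is enough, by the first term of (3).

*Step 3: few flat points.* Otherwise, some cell contains more than $\nu$ grid points that are not flat. Grid points in $[\bar\mu,\tau]$ are flat by (9), so these points are outliers.

Let $a$ be one of them. By Lemma 8, on $[a,a+\eta]$,

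$$|p|\le e^{-\ell/3}\prod_j\Big(1+\frac{e^{-\nu}}{E\sigma_{a,j}}\Big).$$

The product is at most $e$ if $\chi_a\le\nu$, and it is always at most $e^{1+\chi_a}$. As $a$ is not flat, we must have $\chi_a\ge\max\{\nu,\ell/8\}$.

Apply Lemma 7 to $\min\{\nu,\lfloor\sqrt{\bar\kappa}\rfloor\}$ of these outliers. We get

$$E\ge c\min\{\nu,\sqrt{\bar\kappa}\}\,(\nu+\ell)/\Lambda.\tag{19}$$

In Case A we also have $3E\sqrt{\bar\mu/\tau}>\nu$. Otherwise, (17) and $|p(a)|\le\|r\|$ would give $|p|\le2\|r\|$ on $[a,a+\eta]$, and $a$ would be flat. Hence

$$E\ge c\,\nu\sqrt{\bar\kappa/n}\,/\Lambda.\tag{20}$$

In Case B, (20) follows from (19). Adding (18), (19) and (20), and using $\nu\ge ck/\Lambda^4$, gives

$$E\ge\frac c{\Lambda^9}\Big(\sqrt{\bar\kappa/n}+\min\{k,\sqrt{\bar\kappa}\}\Big)(k+\ell)\ge\frac{c\,T_*}{n\Lambda^9}.\qquad□$$

**Corollary 1** *In the parameter range of Theorem 2, the least number of queries of a successful algorithm lies between $cT_*/\log^9(n\kappa\ell)$ and $CT_*\log^2\kappa$.*

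*Proof* The lower bound is Theorem 2. For the upper bound, run Katyusha [5], CG or SCGEF, according to which term of (3) is smallest. Markov's inequality turns the guarantees in expectation into success with probability $1/2$ under a fixed query budget. □

## 5 Conclusion

We have determined, up to logarithmic factors, what conjugacy can add to variance reduction on quadratic finite sums with outlying eigenvalues. When $\bar\kappa\gtrsim nk^2$, SCGEF attains the iteration bound of CG at an amortized cost of about $\sqrt n$ queries per iteration. In general, combining the two techniques costs about $k(k+\ell)$ additional passes over the data. No randomized algorithm avoids this cost, except where CG with full gradients or accelerated variance reduction is already cheaper.

The results concern query complexity in exact arithmetic, and we report no experiments. SCGEF stores the directions of one cycle and computes full residuals. The hard problems have exponentially large dimension and multiplicities, so the lower bound makes no claim when either is restricted. Nonquadratic objectives and the exact logarithmic factors are not treated here.
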